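# Second-Order Conditions for Polynomial Error Bounds in Banach Spaces: The Critical Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Sun derived error bounds from negative curvature, assuming either that the space is sufficiently smooth or that the curvature is visible on a uniform scale. We study how far both assumptions can be dropped for continuous polynomials. In infinite-dimensional $L_p$, $1\le p<2$, their pointwise curvature condition forces $f\le0$ to be solvable for all polynomials $f$ of even degree $d\ge4$ if and only if $(d-2)(2-p)\le4$. When solutions exist, a second-order error bound holds with the weight $(1+\|x\|)^{(d-2)(2-p)/2}$, and this exponent is optimal. In an arbitrary Banach space, the pointwise condition imposed only at nearly stationary points forces solvability in every degree if and only if the space is $p$-smoothable for every $p<2$. In all other spaces we determine the first degree of failure up to an absolute factor.

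**Key words.** error bound, polynomial, negative curvature, modulus of smoothness, martingale

**AMS subject classifications.** 46B20, 46G25, 49J52, 90C26

## 1. Introduction

Let $X$ be a real Banach space and $f:X\to\mathbb R$ a polynomial. All polynomials in this paper are continuous. Put
$$S:=\{x: f(x)\le0\},\qquad f_+:=\max\{f,0\},\qquad \lambda_f(x):=\inf_{\|u\|=1}f''(x)(u,u).$$
We ask whether $S$ is nonempty, and how $f(x)_+$ controls $\operatorname{dist}(x,S)$, when one of the following holds for some $\delta>0$:

**(A)** $\lambda_f(x)<-\delta$ for all $x\notin S$;

**(B)** $\lambda_f(x)<-\delta$ for all $x\notin S$ with $\|f'(x)\|\le\delta$.

Wu and Ye [13] showed that in Hilbert spaces a nonsmooth form of (A) implies $\operatorname{dist}^2(x,S)\le\gamma f(x)_+$. He and Sun [4, Corollary 3.2] extended this to spaces with modulus of smoothness of power 2. For general spaces, Huang and Ng [5] and He and Sun [4, Theorem 4.2] need the curvature to be detected by steps whose length does not depend on the point. Condition (B) is what hypothesis (ii) of the latter theorem becomes when the limit in the step length is taken before the supremum over points. It is a form of the strict saddle property [3].

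These results do not say what (A) or (B) implies in spaces such as $L_p$ with $p<2$, or $c_0$. The closest negative result we know is due to Wang [12, Theorem 1.6]: every space that is not 2-smoothable carries a Lipschitz concave function with no proximal subgradient. Such a function satisfies the nonsmooth form of (A) vacuously, which a polynomial cannot do outside $S$. Error bounds for polynomials, including bounds weighted by a power of $1+\|x\|$, are well developed in $\mathbb R^n$ [2, 6, 8], but the general exponents there depend on the dimension.

For polynomials, the answer depends jointly on the degree and on the smoothness of the space. In Section 3 we prove a weighted error bound in $p$-smoothable spaces, and we prove solvability when $(d-2)(2-p)\le4$. Explicit examples show that neither the weight nor the threshold can be improved in $\ell_p$ or $L_p$, $1\le p<2$. For instance, on every Banach space a polynomial of degree at most six that is bounded below has points where its Hessian is almost positive semidefinite. On $\ell_1$ there is a positive polynomial of degree eight with $\lambda_f\le-4$ everywhere.

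In Section 4 we construct a positive polynomial satisfying (B) on every space that fails to be $p$-smoothable for some $p<2$. This characterizes the spaces in which the second-order form of Ekeland's principle (cf. [1]) holds for all polynomials. The class is strictly larger than that of 2-smoothable spaces.

## 2. Smoothness and martingales

We write $B(x,r)$ for the closed ball and set $\operatorname{dist}(x,\emptyset)=\infty$.

**Definition 2.1.** Let $1\le p\le2$. The space $X$ is *$p$-smoothable* if, for some equivalent norm and some $K\ge1$,
$$\|x+h\|^p+\|x-h\|^p\le2\|x\|^p+2K\|h\|^p\quad\text{for all }x,h\in X.\tag{2.1}$$
The supremum of such $p$ is denoted by $p(X)$.

Every space is 1-smoothable. For $p>1$ the definition is equivalent to the existence of an equivalent norm with modulus of smoothness of power $p$ [11]. In particular, $L_p$ is $p$-smoothable for $1\le p\le 2$.

Our martingales are defined on finite probability spaces and start at a constant. Put
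$$V_q(M):=\mathbb E\sum_i\|M_i-M_{i-1}\|^q.$$
A *dyadic martingale* of length $N$ is a family $(\xi_t)$, indexed by the nodes of the binary tree of height $N$ and read along a random branch, such that $\xi_{t\pm}=\xi_t\pm h_t$ at the two children $t\pm$ of each inner node $t$. We use three classical facts.

**(F1)** (Pisier [11], together with the duality of the moduli [7].) Let $1<p\le2$ and $q=p/(p-1)$. If $V_q(M)\le C\,\mathbb E\|M_N\|^q$ for all dyadic martingales in $Y$ starting at $0$, then $Y$ has an equivalent norm with modulus of convexity of power $q$. If $X^*$ has such a norm, then $X$ is $p$-smoothable.

**(F2)** (Maurey and Pisier; see [9].) A Banach space either contains 2-isomorphic copies of all $\ell_1^n$ or has type $s$ for some $s\in(1,2]$. In the second case, the mean of $n$ independent copies of a centered random vector $Z$ has $L_2$-norm at most $Cn^{1/s-1}\|Z\|_{L_2}$.

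**(F3)** (Dvoretzky; see [9].) Every infinite-dimensional Banach space contains 2-isomorphic copies of all $\ell_2^n$.

The next lemma is needed only in Section 4. Its proof combines standard stopping and submultiplicativity arguments, in the spirit of [11], with Maurey's sampling method.

**Lemma 2.2.** *Suppose that $1<p<2$ and $X$ is not $p$-smoothable. Put $\alpha=(2-p)/4$. There is $\Lambda_0$ such that, for every $\Lambda\ge\Lambda_0$ and every closed finite-codimensional subspace $Y\subset X^*$, the unit ball of $Y$ contains a dyadic martingale $M$ of length at most $\Lambda^{1/\alpha}$ with $V_2(M)\ge\Lambda$.*

*Proof.* If $X^*$ has no type $s>1$, neither has $Y$. Place the basis of a copy of $\ell_1^{2^N}$ at the leaves and take averages. This gives a dyadic martingale in the unit ball with all $\|h_t\|\ge1/2$, and $N=\lceil4\Lambda\rceil$ suffices. So assume that $X^*$ has type $s>1$.

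Let $\beta_q(N)$ be the supremum of $V_q$ over dyadic martingales of length at most $N$ in the unit ball of $Y$. Let $M$ be any dyadic martingale in $Y$ of length $N$ with $M_0=0$. The norm of its next step is always known in advance, so
$$\tau_j:=\min\{i<N:\|M_i\|+\|M_{i+1}-M_i\|>2^j\},\qquad j\in\mathbb Z,$$
are stopping times (with $\min\emptyset:=N$). Up to time $\tau_j$ the martingale stays in $B(0,2^j)$. Each nonzero step occurs between $\tau_{j-1}$ and $\tau_j$ for exactly one $j$. Doob's inequality therefore gives, for $q\ge2$,
$$V_q(M)\le\beta_q(N)\sum_j2^{jq}\,\mathbb P\big(3\max_i\|M_i\|>2^{j-1}\big)\le C_q\beta_q(N)\,\mathbb E\|M_N\|^q.\tag{2.2}$$

Let $\kappa(n)$ be the least constant such that $V_2(M)\le\kappa(n)\mathbb E\|M_n-M_0\|^2$ for all $Y$-valued martingales of length $n$, dyadic or not. It is nondecreasing, and grouping steps shows that $\kappa(nn')\le\kappa(n)\kappa(n')$. We claim that
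$$\kappa(n)\ge n^{2\alpha}\quad\text{for all }n.\tag{2.3}$$

If not, submultiplicativity gives $\kappa(n)\le Cn^{2\alpha}$ for all $n$. Take a dyadic martingale in the unit ball, and let $\nu$ count its steps of norm at least $\varepsilon\in(0,1]$. Observing it just before and just after the first $n$ such steps gives
$$\varepsilon^2n\,\mathbb P(\nu\ge n)\le4\kappa(2n).$$
Since $1-2\alpha=p/2$, we get $\mathbb P(\nu\ge n)\le1/2$ for some $n\le C'\varepsilon^{-4/p}$ independent of the martingale. Restarting after every $n$ such steps yields $\mathbb E\nu\le2n$. Now $q:=p/(p-1)>4/p$, so summation over $\varepsilon=2^{-j}$ gives $\sup_N\beta_q(N)<\infty$. By (2.2) and (F1), $Y$, and hence $X^*$, has an equivalent norm with modulus of convexity of power $q$. Then $X$ is $p$-smoothable. This contradiction proves (2.3).

Choose $M$ of length $n$ with $M_0=0$, $\mathbb E\|M_n\|^2=1$ and $V_2(M)\ge n^{2\alpha}/2$. Build a random tree labeled by the atoms of its filtration: each vertex receives $2^l$ children, sampled independently from the conditional law of the next atom. Assign to each child the corresponding increment of $M$, minus the mean of the $2^l$ sampled increments. Revealing the index of a uniformly chosen child one bit at a time produces, for each sample, a dyadic martingale $M'$ of length $nl$.

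Averaged over the sample, the labels along a random branch have the original law. By (F2), each subtracted mean has $L_2$-norm at most $C2^{l(1/s-1)}$. Hence $\mathbb E\|M'_{nl}\|^2\le4$ for some $l=O(\log n)$. The last bit of each step contributes $\pm(Z-Z')/2$, where $Z,Z'$ are conditionally independent copies of the original increment. By Jensen's inequality, the average of $V_2(M')$ is at least $n^{2\alpha}/8$.

Applying (2.2) to each sample and averaging, we get $\beta_2(nl)\ge cn^{2\alpha}$. The constants here do not depend on $Y$. Take $n=\lceil(2\Lambda/c)^{1/(2\alpha)}\rceil$. Then $nl\le\Lambda^{1/\alpha}$ for large $\Lambda$. ∎

## 3. Polynomial error bounds in smooth Banach spaces

Throughout this section $d\ge4$ is an integer and
$$\theta:=(d-2)(2-p)/2.$$

**Theorem 3.1.** *Let $X$ be $p$-smoothable, $1\le p\le2$, and let $f$ be a polynomial of degree at most $d$.*

(i) *If $\theta\le2$ and $f$ is bounded below, there is a sequence $(x_n)$ with*
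$$f(x_n)\to\inf f,\qquad f'(x_n)\to0,\qquad\liminf_n\lambda_f(x_n)\ge0.\tag{3.1}$$

(ii) *If $\theta\le2$ and* (B) *holds, then $S\ne\emptyset$.*

(iii) *If $S\neq\emptyset$ and* (A) *holds, there is $\gamma>0$ such that*
$$\operatorname{dist}^2(x,S)\le\gamma(1+\|x\|)^\theta f(x)_+\quad\text{for all }x\in X.\tag{3.2}$$
*If $S\ne\emptyset$ and* (B) *holds, the same is true with $\gamma f(x)_+^2$ added on the right.*

*Proof.* The statements are invariant under renorming, so assume (2.1). Odd Taylor terms cancel in a symmetric difference. Hence, for $\|u\|=1$ and $0<\tau\le1$,
$$\tfrac12\big(f(x+\tau u)+f(x-\tau u)\big)\le f(x)+\tfrac12\tau^2f''(x)(u,u)+C\tau^4(1+\|x\|)^{d-4}.\tag{3.3}$$
Fix $c\in(0,1]$ with $Cc^2\le\delta/4$ and $c\le\delta/(8K)$. For $x_0\notin S$ and $0<2\rho<\operatorname{dist}(x_0,S)$, put
$$\tau:=\min\{\rho,\ c(1+\|x_0\|+\rho)^{-(d-4)/2}\}.$$
We claim that
$$f(x_0)\ge c\tau^{2-p}\rho^p\ \text{ under (A)},\qquad f(x_0)\ge c\min\{\rho,\tau^{2-p}\rho^p\}\ \text{ under (B)},\tag{3.4}$$
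and that the conditions are needed only at points where $f\le f(x_0)$.

Suppose that (3.4) fails. Let
$$\varphi(x):=f(x)+f(x_0)\rho^{-p}\|x-x_0\|^p,\qquad \Omega:=\{x\in B(x_0,2\rho):\varphi(x)\le f(x_0)\}.$$
Then $x_0\in\Omega$. Since $f>0$ on $B(x_0,2\rho)$, each $x\in\Omega$ satisfies $\|x-x_0\|<\rho$ and $0<f(x)\le f(x_0)$.

If $\lambda_f(x)<-\delta$, then (2.1) and (3.3) give a step of length $\tau$ that lowers $\varphi$ by at least
$$\delta\tau^2/4-Kf(x_0)(\tau/\rho)^p\ge\delta\tau^2/8.$$
Otherwise we are under (B) and $\|f'(x)\|>\delta$. On $B(x_0,2\rho)$ the derivative $f''$ is bounded, and $\varphi-f$ has Lipschitz constant at most $4f(x_0)/\rho<\delta/2$. So a step of some length $s\le\rho$, independent of $x$, lowers $\varphi$ by at least $\delta s/4$. In both cases the new point lies in $\Omega$. Iteration contradicts $\varphi>0$ on $\Omega$, and (3.4) follows.

For (i), we may assume that $\inf f=0$ and that the infimum is not attained. If no sequence satisfies (3.1), then for some $\delta>0$ condition (B) holds at all points where $f\le\delta$. Fix such a point $x_0$ and let $\rho\to\infty$ in (3.4). Since $\tau^{2-p}\rho^p\sim c^{2-p}\rho^{2-\theta}$, we obtain $f(x_0)\ge c^{3-p}$. This contradicts $\inf f=0$.

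For (ii), if $S$ were empty, (i) would contradict (B).

For (iii), take $\rho=\operatorname{dist}(x_0,S)/3$. As $S\neq\emptyset$, we have $\rho\le C'(1+\|x_0\|)$, and thus $\tau/\rho\ge c'(1+\|x_0\|)^{-(d-2)/2}$. Substitute this into (3.4), writing $\tau^{2-p}\rho^p=(\tau/\rho)^{2-p}\rho^2$. ∎

We next show that the restriction $\theta\le2$ cannot be relaxed. Only even degrees matter, since a polynomial of odd degree takes negative values.

**Theorem 3.2.** *Let $1\le p<2$, and let $d$ be even with $(d-2)(2-p)>4$. There is a polynomial $f$ of degree $d$ on $\ell_p$ such that $f(x)>0$ and $\lambda_f(x)\le-4$ for every $x$.*

*Proof.* Write $d=2k+4$ and $a:=k/(p(k+1))$. The hypothesis says exactly that $a>1/2$. Identify $\ell_p$ with $\ell_p(\mathbb N^3)$. Choose finitely supported functionals $\omega_j$ of norm at most one such that $\sup_j\omega_j(x)=\|x\|$ for all $x$. Define
$$q_i(x):=\sum_{j,l}(1+\omega_j(x))^kx_{ijl}^2,\qquad f(x):=\sum_i\big(q_i(x)-5i^{-a}\big)^2.\tag{3.5}$$
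Since $\|x\|_2\le\|x\|$, the map $Q=(q_i)$ is a continuous polynomial of degree $k+2$ into $\ell_1$. Also $(i^{-a})\in\ell_2$. Thus $f$ is a polynomial of degree $d$.

Fix $x,i,j$, and let $l\to\infty$. Every $\omega_{j'}(e_{ijl})$ is eventually zero, and $x_{ijl}\to0$. By dominated convergence,
$$Q(x+te_{ijl})\to Q(x)+t^2(1+\omega_j(x))^ke_i\quad\text{in }\ell_1,\text{ for each }t\in\mathbb R.$$
The polynomials $t\mapsto f(x+te_{ijl})$ have bounded degree and converge pointwise, so their coefficients converge. Hence
$$\lambda_f(x)\le4\big(q_i(x)-5i^{-a}\big)(1+\omega_j(x))^k\quad\text{for all }i,j.\tag{3.6}$$

Let $R:=1+\|x\|$ and $N:=\lfloor R^{p(k+1)}\rfloor\ge R^{p(k+1)}/2$. Some $i\le N$ satisfies
$$\sum_{j,l}|x_{ijl}|^p\le R^p/N\le2R^{-pk}.$$
For this $i$ we have $\sum_{j,l}x_{ijl}^2\le4R^{-2k}$, so $q_i(x)\le4R^{-k}$. On the other hand, $5i^{-a}\ge5R^{-k}$. Therefore $q_i(x)-5i^{-a}\le-R^{-k}$, which shows that $f(x)>0$. Letting $\omega_j(x)\to\|x\|$ in (3.6) gives $\lambda_f(x)\le-4$. ∎

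**Proposition 3.3.** *Let $1\le p<2$ and $d\ge4$. There is a polynomial of degree $d$ on $\ell_p$, satisfying* (A) *and with $S\ne\emptyset$, for which the exponent $\theta$ in* (3.2) *cannot be lowered.*

*Proof.* On $\mathbb R\oplus_p\ell_p\oplus_p\ell_p$ put
$$f(s,z,h):=\sum_nn^{-\theta}z_n^2+\sum_i\big(s^{d-4}h_i^4-h_i^2\big).$$
Then $f(0)=0$. At every point the second derivative in $h_i$ tends to $-2$ as $i\to\infty$, so (A) holds.

For $A>0$ and real $t$ we have $t^2-At^4\le A^{-(2-p)/2}|t|^p$, because the left side is positive only when $|t|<A^{-1/2}$. Let $x_n:=(n,ne_n,0)$ and $0<\varepsilon\le1/2$. On $B(x_n,\varepsilon n)$,
$$f\ge\tfrac14n^{2-\theta}-(n/2)^{-(d-4)(2-p)/2}(\varepsilon n)^p\ge\big(\tfrac14-2^\theta\varepsilon^p\big)n^{2-\theta}.$$
This is positive for a small fixed $\varepsilon$. Thus $\operatorname{dist}(x_n,S)\ge\varepsilon n$, while $f(x_n)=n^{2-\theta}$ and $\|x_n\|\le2n$. ∎

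**Corollary 3.4.** *Let $1\le p<2$. Suppose that $X$ is $p$-smoothable and has $\ell_p$ as a quotient, as does every infinite-dimensional $L_p(\mu)$. The least degree of a polynomial on $X$ that satisfies* (A) *and has $S=\emptyset$ is the least even integer greater than $2+4/(2-p)$. The same holds for* (B)*. The exponent in* (3.2) *is optimal for every $d\ge4$.*

*Proof.* Compose the examples with a surjection $T:X\to\ell_p$. By the open mapping theorem, directions and points lift with comparable norms, and $\operatorname{dist}(x,T^{-1}S)\ge\operatorname{dist}(Tx,S)/\|T\|$. Theorem 3.1 gives the matching bounds. ∎

*Remark 3.1.* Unweighted bounds under (A) break down at a lower degree. Up to degree three, (3.3) has no remainder and $\tau=\rho$ is allowed, so $\operatorname{dist}^2(x,S)\le\gamma f(x)_+$ in every Banach space. In degree four, (3.4) gives $\operatorname{dist}(x,S)\le\gamma\big(f(x)_+^{1/2}+f(x)_+^{1/p}\big)$. The quintic $1+\sum_i(sh_i^4-h_i^2)$ on $\ell_p$, $p<2$, has $S\neq\emptyset$ but no global error bound of any order. Indeed, it equals $1$ at $(n,0)$, and the estimate in Proposition 3.3 shows that $\operatorname{dist}((n,0),S)\to\infty$.

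## 4. Counterexamples in general Banach spaces

Formula (3.5) relies on the coordinates of $\ell_p$. In a general space we use the martingales of Lemma 2.2 instead.

**Theorem 4.1.** *Suppose that $1<p<2$ and $X$ is not $p$-smoothable. There is a polynomial $f>0$ on $X$, of degree at most $10^5/(2-p)$, such that*
$$\lambda_f(x)<-1\quad\text{whenever }\|f'(x)\|\le1.$$

The polynomial distributes a mass over the vertices of an infinite tree of bounded degree, and each vertex carries an energy depending on $x$. At a point violating the conclusion, a fixed part of the mass must sit at one vertex, none of whose children has appreciably lower energy. At such a vertex a martingale increment produces negative curvature. Concentrating mass by a quadratic form on a graph goes back to Motzkin and Straus [10].

*Proof.* Put $\alpha=(2-p)/4$, $J=\lceil28/\alpha\rceil+2$ and $k=J+1$. The construction has levels $n\ge n_0$, where $n_0$ is large. Constants $C$ and $O(\cdot)$ depend only on $p$. The symbol $o(1)$ denotes a quantity tending to zero as $n_0\to\infty$, uniformly in all other choices. We write $|\cdot|$ for Euclidean norms.

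**The finite trees.** Fix $n$ and write $m=2^n$. In a finite-codimensional subspace of $X^*$ to be specified below, apply Lemma 2.2 with $\Lambda=m^{14}$. Let $N\le m^{14/\alpha}$ be the length of the resulting martingale. Let $R_t$ be the expected sum of $\|h_s\|^2-1/N$ over the inner nodes $s$ of a random branch starting at $t$. Then $R_t\ge-1$, and $2G:=\max_tR_t$ lies in $[m^{14}-1,N]$.

Keep only the subtree issuing from a maximizer $t_0$, subtract $\xi_{t_0}$ from its functionals, and set $c_t:=2-R_t/G$. Join two copies of this subtree under a new root, at which $\xi=h=0$ and $c=b:=1/(NG)$. Call the result $T_n$, and put $\gamma_t:=\|h_t\|^2/G$ at its inner nodes. Then $\|\xi_t\|\le2$, $0\le c_t\le3$, and $c_t=2$ at the leaves. Moreover,
$$\tfrac12(c_{t+}+c_{t-})=c_t+\gamma_t-b,\qquad G\ge m^{14}/4,\qquad m^{2-J}\le b\le1/G,\qquad\gamma_t\le1/G.\tag{4.1}$$
Define affine functions and symmetric matrices by
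$$\ell_t(x):=\frac1m+c_t+\frac{\xi_t(x)}{m^5},\qquad D_t:=\frac{\ell_{t+}-\ell_{t-}}2,\qquad L_t:=\begin{pmatrix}\ell_t+D_t/2&\gamma_t\\ \gamma_t&\ell_t-D_t/2\end{pmatrix},$$
with $D_t=\gamma_t=0$ at the leaves. At the root, $L_t=(1/m+b)I$.

**The infinite tree.** Each vertex $v$ will carry an affine function $\omega_v$. The first level $\mathcal V_{n_0}$ consists of one copy of $T_{n_0}$, with root $r$, and one more vertex $\star$ joined to $r$. On this level let $\omega_v$ be the constant $2^{3n_0}$. Put $L_\star:=I/4$.

Suppose that $v\in\mathcal V_n\setminus\{\star\}$ is a copy of the node $t$. Put $L_v:=L_t$. For each node $s$ that is $t$, a child of $t$, or a grandchild of $t$, join $v$ to the root of a new copy of $T_{n+1}$. Give all vertices $u$ of that copy the function $\omega_u:=\xi_s$. These copies form $\mathcal V_{n+1}$.

Every level is finite, and every vertex has at most ten neighbors. So the set $\mathcal N(v)$ of vertices within distance two of $v$ has at most 101 elements. Write $m_v=2^n$ for $v\in\mathcal V_n$.

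**The subspaces.** Let $E_n$ be the span of the functionals of $T_n$. By (F3), choose $H_n\subset X^*$ of dimension $2|\mathcal V_n|$, with a basis $(y_i)$ such that $|a|/2\le\|\sum a_iy_i\|\le|a|$. Group this basis into pairs, giving linear maps $y_v:X\to\mathbb R^2$ for $v\in\mathcal V_n$. Then $\sum_{v\in\mathcal V_n}|y_v(x)|^2\le\|x\|^2$.

We make these choices in the order $E_{n_0},H_{n_0},E_{n_0+1},\dots$, as in Mazur's construction of basic sequences. Each space is taken in the annihilator of a finite set of unit vectors of $X$ that norms the sum of its predecessors within a factor 2, and these finite sets increase. The projections of the algebraic sum onto its summands then have norm at most 4. By the Hahn–Banach theorem:

**(E)** A functional on one of these spaces extends to an element of $X^{**}$ that vanishes on all the others and has at most four times the norm.

**The polynomial.** Set
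$$w_v:=1+\omega_v^2,\qquad\pi_v:=m_v^{-2}\prod_{u\in\mathcal N(v)}w_u^k,\qquad z_v:=\pi_vy_v,\qquad\mu_v:=|z_v|^2,$$
$$P:=\sum_v\mu_v,\qquad\sigma_v:=m_v^3/w_v,\qquad\Phi_v:=(1/m_v+\sigma_v)I+L_v^2.$$
We call $\mu_v$ the mass of $v$. For adjacent $u,v$ let $a_{uv}:=\min\{m_u,m_v\}^{-J}$. For distinct nonadjacent $u,v$ let $a_{uv}:=1/4$ if one of them is $\star$, and $a_{uv}:=1$ otherwise. Summing over ordered pairs, define
$$f:=(P-1)^2+\sum_{u\ne v}a_{uv}\mu_u\mu_v+\sum_v\langle\Phi_vz_v,z_v\rangle.\tag{4.2}$$

Since $w_v$ divides $\pi_v$, the truncations of (4.2) to finitely many levels are polynomials in finitely many functionals. Their degree is at most $808k+4\le10^5/(2-p)$. On any bounded set, the contribution of level $n$ to $P$ and to the last sum is at most a constant times $2^{-n}$. Hence the truncations converge uniformly on bounded subsets of $X^{**}$. Thus $f$ is a polynomial on $X^{**}$ that is weak\* continuous on bounded sets. It is positive, because each $\Phi_v$ is positive definite and $f=1$ when all $z_v$ vanish.

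Suppose now that some $x\in X$ has $\|f'(x)\|\le1$ and $\lambda_f(x)\ge-1$. Functions written without an argument are evaluated at $x$. The coefficients of $\tau\mapsto f(x+\tau U)$ are fixed linear combinations of its values, so Goldstine's theorem gives
$$|f'(x)U|\le\|U\|,\qquad f''(x)(U,U)\ge-\|U\|^2\quad\text{for all }U\in X^{**}.\tag{4.3}$$
Put
$$g_v:=2(P-1)+2\sum_{u\ne v}a_{uv}\mu_u\ge-2,\qquad\Psi_v:=g_vI+\Phi_v.$$
Let $\zeta=(\zeta_v)$ be a finitely supported family in $\mathbb R^2$. By (E), there is $U_\zeta\in X^{**}$ vanishing on every $E_n$, with $y_v(U_\zeta)=\zeta_v/\pi_v$ and
$$\|U_\zeta\|\le8\sum_n\Big(\sum_{v\in\mathcal V_n}|\zeta_v|^2/\pi_v^2\Big)^{1/2}.$$
Moving along $U_\zeta$ changes $z$ in the direction $\zeta$ and leaves every $\Phi_v$ fixed. Therefore $f'(x)U_\zeta=2\sum_v\langle\Psi_vz_v,\zeta_v\rangle$, and
$$f''(x)(U_\zeta,U_\zeta)=2\sum_v\langle\Psi_v\zeta_v,\zeta_v\rangle+8\Big(\sum_v\langle z_v,\zeta_v\rangle\Big)^2+8\sum_{u\ne v}a_{uv}\langle z_u,\zeta_u\rangle\langle z_v,\zeta_v\rangle.\tag{4.4}$$
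Taking $\zeta_v=\pi_v^2\Psi_vz_v$ on a single level, we obtain from (4.3)
$$\sum_{v\in\mathcal V_n}\pi_v^2|\Psi_vz_v|^2\le16\quad\text{for every }n.\tag{4.5}$$

**Step 1. Some vertex $v\neq\star$ has $\mu_v>1/100$.** Call $v$ *damped* if $g_v\ge0$ or $\sigma_v\ge4$. In either case $\Psi_v\ge(\sigma_v/2)I$. Since $\pi_v\sigma_v\ge m_v$, (4.5) shows that the damped vertices have total mass at most $\sum_{n\ge n_0}64\cdot4^{-n}=o(1)$. In particular $P<1$, since otherwise all vertices would be damped.

Suppose that $\mu_v\le1/100$ for all $v\ne\star$. We have $\Phi_\star=(1/16+o(1))I$ and $\Phi_r=o(1)I$, and both $1/\pi_\star$ and $1/\pi_r$ are $o(1)$. Testing (4.3) and (4.4) with a unit vector $\zeta_\star\perp z_\star$ gives $g_\star\ge-1/16-o(1)$. Since $g_\star\le2(P-1)+P/2$, it follows that $P\ge3/4$.

Let $P':=P-\mu_\star$. For $v\notin\{\star,r\}$,
$$g_v-g_\star\ge\frac{\mu_\star}2+2\Big(P'-\frac{11}{100}\Big)-\frac{P'}2\ge\frac P2-\frac{22}{100}>\frac18.$$
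All these vertices are therefore damped, and so $\mu_\star\ge1/2$. Now (4.5) gives $g_\star=-1/16+o(1)$. Also $g_r\le2(P-1)+o(1)\le g_\star+o(1)$. A unit vector $\zeta_r\perp z_r$ makes (4.4) at most $-1/8+o(1)$, while $\|U_\zeta\|=o(1)$. This contradicts (4.3).

Fix from now on $v\neq\star$ with $\mu_v>1/100$. Let $n$ be its level and $t$ its node, and put
$$m=2^n,\qquad\eta=m^{-J},\qquad e=z_v/|z_v|.$$
The numbers $G$ and $b$ now refer to $T_n$. The vertex $v$ is not damped, so $w_v>m^3/4$. Consequently $\pi_u\ge(4m)^{-2}(m^3/4)^k\ge\eta^{-3}/C$ for $u\in\mathcal N(v)$. For such $u$, and for $\zeta$ supported in $\mathcal N(v)$, we get
$$|\Psi_uz_u|\le C\eta^3,\qquad\|U_\zeta\|\le C\eta^3|\zeta|.\tag{4.6}$$

**Step 2. Every neighbor $u\ne\star$ of $v$ satisfies**
$$\lambda_{\min}(\Phi_u)\ge\langle\Phi_ve,e\rangle-C\eta.\tag{4.7}$$
First let $u$ be any vertex of $\mathcal N(v)\setminus\{v\}$. Test (4.4) with $\zeta_u=z_u$ and $\zeta_v=-(\mu_u/\mu_v)z_v$. The first term is $O(\eta^3)$ by (4.6), the second vanishes, and the third is $-16a_{uv}\mu_u^2$. Since $a_{uv}\ge\eta$, (4.3) yields $\mu_u\le C\eta$.

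Now let $u\ne\star$ be adjacent to $v$. Then $a_{uv}\le C\eta$, and $a_{uu'}=a_{vu'}$ for every $u'\notin\mathcal N(v)$. Hence $|g_u-g_v|\le C\eta$. Testing (4.4) with unit vectors $\zeta_u$ gives $g_u+\lambda_{\min}(\Phi_u)\ge-C\eta$. Finally, $g_v+\langle\Phi_ve,e\rangle=O(\eta^3)$ by (4.6). These three estimates give (4.7).

**Step 3. The node $t$ is not a leaf, and**
$$\ell_t\ge\frac1{2m},\qquad|D_t|+b\le4\gamma_t.\tag{4.8}$$
Let $s$ be $t$, a child of $t$, or a grandchild of $t$. If $|\xi_s(x)|>m^3$, the root $u$ of the corresponding copy of $T_{n+1}$ attached to $v$ has
$$\Phi_u=\Big(\frac1{2m}+O(m^{-2})\Big)I.$$
This contradicts (4.7), because $\Phi_v\ge I/m$. Thus $\ell_s\ge c_s+1/(2m)$ for all these nodes. If $t$ were a leaf, we would have $\Phi_v\ge4I$ and $\Psi_v\ge2I$, contrary to (4.6).

The smaller eigenvalue of $L_s$ is $\nu_s:=\ell_s-(D_s^2/4+\gamma_s^2)^{1/2}$. At an inner node, (4.1) gives
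$$\min_\pm\ell_{s\pm}=\ell_s+\gamma_s-b-|D_s|,\tag{4.9}$$
and therefore
$$\nu_s\ge\ell_s-\tfrac12|D_s|-\gamma_s\ge\tfrac12\big(\ell_s+\min_\pm\ell_{s\pm}\big)-\tfrac32\gamma_s.\tag{4.10}$$
At a leaf, $\nu_s=\ell_s$. Since $\gamma_s\le1/G$, it follows that $0<\nu_s\le\ell_s$ for $s=t$ and for both children of $t$.

Apply (4.7) to the child $s$ with the smaller value of $\ell_s$. It has the same $m$ and $\sigma$ as $v$, so $\nu_t^2\le\ell_s^2+C\eta$. As $\eta\le b/m^2$, we obtain
$$\nu_t\le\ell_s+Cm\eta\le\ell_s+b/2.$$
Together with (4.9) and the first inequality in (4.10), both taken at $t$, this proves (4.8).

**Step 4. A direction of negative curvature.** Write $e=(\cos\phi,\sin\phi)$ and $e^\perp=(-\sin\phi,\cos\phi)$. Let $U=U_\zeta$, where $\zeta_v=e^\perp$ is the only nonzero component. By (E), choose $W\in X^{**}$ with $\|W\|\le4$ and $h_t(W)=\|h_t\|$, vanishing on all the chosen subspaces other than $E_n$. We estimate the Hessian on the span of $U$ and $W$.

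The eigenvalues of $\Phi_v$ differ by $4\ell_t(D_t^2/4+\gamma_t^2)^{1/2}\le C\ell_t\gamma_t$. Also $\ell_t\gamma_t\ge b/(8m)\ge\eta$. Thus (4.4) and (4.6) give
$$f''(x)(U,U)+2\|U\|^2\le C\ell_t\gamma_t.\tag{4.11}$$

Along $W$ all $y_u$ are constant, and $z_u$ and $\Phi_u$ can vary only on the levels $n-1,\dots,n+3$. The first two derivatives of $w_u$ along $W$ are bounded by $Cw_u$. The corresponding bounds follow for $\pi_u$, $\mu_u$ and $\sigma_u\mu_u$. Each $L_u$ is affine with bounded derivative. Since $P<1$, differentiation of (4.2) gives
$$|f''(x)(W,W)|\le C+C\sum\langle\Phi_uz_u,z_u\rangle,$$
where the sum runs over those levels. By (4.5), $g_u\ge-2$ and $\pi_u\ge m_u^{-2}$, level $j$ contributes at most $4\cdot4^j+2$ to the sum. Hence
$$f''(x)(W,W)+2\|W\|^2\le Cm^2.\tag{4.12}$$

For the mixed term, put $\psi:=\gamma_t\cos2\phi-\frac12D_t\sin2\phi$, regarded as an affine function with $\phi$ fixed. At $x'=x+\tau W$ the vector $z_v(x')$ is still parallel to $e$. Therefore
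$$f'(x')U=4|z_v|\Big(\frac{\pi_v(x')}{\pi_v(x)}\Big)^2\ell_t(x')\psi(x').\tag{4.13}$$
At $\tau=0$ this is $O(\eta^3)$, so $|\psi(x)|\le Cm\eta^3=o(1)\gamma_t$. Since $|D_t|\le4\gamma_t$, we have $|\cos2\phi|\le2|\sin2\phi|+o(1)$, and hence $|\sin2\phi|\ge1/3$.

Differentiating (4.13) at $\tau=0$ gives
$$f''(x)(W,U)=-2|z_v|\,\ell_t\,m^{-5}\|h_t\|\sin2\phi+O(\eta^3).$$
The error is negligible, because $\ell_t\ge1/(2m)$ and $\|h_t\|^2=G\gamma_t\ge\eta$. Thus
$$f''(x)(W,U)^2\ge\ell_t^2m^{-10}G\gamma_t/C.\tag{4.14}$$

By (4.3), the quadratic form
$$(a,a')\mapsto f''(x)(aW+a'U,\,aW+a'U)+2a^2\|W\|^2+2a'^2\|U\|^2$$
is nonnegative. Its determinant is therefore nonnegative, and (4.11), (4.12) and (4.14) give
$$\ell_t^2m^{-10}G\gamma_t\le Cm^2\ell_t\gamma_t.$$
By (4.8), $G\le Cm^{13}$. For large $n_0$ this contradicts $G\ge m^{14}/4$. No such point $x$ exists, and the restriction of $f$ to $X$ has the required properties. ∎

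**Corollary 4.2.** *For a Banach space $X$ the following are equivalent.*

(i) *$X$ is $p$-smoothable for every $p\in[1,2)$.*

(ii) *Every polynomial bounded below on $X$ has a sequence satisfying* (3.1).

(iii) *Every polynomial on $X$ satisfying* (B) *has $S\ne\emptyset$.*

*If these conditions fail, the least degree $d(X)$ of a counterexample to* (iii) *satisfies*
$$2+\frac4{2-p(X)}\le d(X)\le\frac{10^5}{2-p(X)}.$$

*Proof.* Given the degree, Theorem 3.1(i) with $p$ close to 2 shows that (i) implies (ii). A polynomial with $S=\emptyset$ is bounded below, so (ii) implies (iii). Theorem 4.1 shows that (iii) implies (i). The two bounds follow from Theorem 3.1(ii) and Theorem 4.1 by letting $p$ tend to $p(X)$ through the values allowed in each. ∎

*Remark 4.1.* If $f$ is the polynomial of Theorem 4.1, then $f+1$ satisfies hypothesis (i) of [4, Theorem 4.2] and the pointwise form of hypothesis (ii), yet its solution set is empty. So whenever $p(X)<2$, for example when $X=c_0$, the uniformity in that theorem cannot be removed even for polynomials.

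Condition (i) of Corollary 4.2 is strictly weaker than 2-smoothability. The $\ell_2$-sum of spaces $\ell_{p_n}^{k_n}$ with $p_n\uparrow2$ and $k_n^{1/p_n-1/2}\to\infty$ satisfies it but does not have type 2.

*Remark 4.2.* The constant $10^5$ has not been optimized. We do not know whether the exact threshold of Corollary 3.4 extends to all spaces, apart from endpoint cases. Nor do we know whether the polynomial in Theorem 4.1 can always be chosen to satisfy (A).
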